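# The Cost of Meeting the Broadcast Outer Bound for the Gaussian Cognitive Interference Channel in Strong Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—The outer bound of Rini, Tuninetti and Devroye for the Gaussian cognitive interference channel in strong interference makes the primary receiver decode both messages and then gives the cognitive message to the primary transmitter. This work keeps the decoding requirement and asks how much of that message must be given. For any number of antennas, it finds the exact answer at every boundary point of the broadcast region below the maximum sum-rate. With single antennas, and a cross gain $a$ at the cognitive receiver that is neither zero nor negative real, the *whole* message is needed at every boundary point. The same converse shows that, with single antennas and any complex $a$, the bound is capacity only for the Z-channels found by those authors and for channels where the older "strong interference" bound is already tight. This refutes the extension suggested by their numerical results. Finally, a link that may depend on both messages is far cheaper: near those Z-channels, at a fixed interior cognitive rate and with $a$ restricted as above, it needs a rate of order $|a|^2$.

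## I. INTRODUCTION

A cognitive radio uses what it knows about other transmissions to share their spectrum. The basic model is the cognitive interference channel (CIFC), in which the *cognitive* transmitter knows both messages and the *primary* transmitter knows only its own. Giving the primary transmitter the missing message turns the CIFC into a broadcast channel (BC) and yields an outer bound. For some channels this gift is worthless and the bound is capacity. We measure how much of it is needed in general.

### A. Past work

**Outer bounds:** The CIFC and its BC outer bound were introduced in [2]. For the Gaussian CIFC (G-CIFC) in strong interference, a two-inequality bound was derived in [3]. Rini, Tuninetti and Devroye [1] intersected it with the capacity region of the multi-antenna BC with degraded message set (BC-DMS), known from [9]. The bounds of [4] and [5] impose both sets of constraints on one input distribution, and are therefore at least as tight.

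**Capacity Results:** The bound of [3] is tight in "very strong interference" [6], in the "primary decodes cognitive" regime [4], [7], and in a regime that combines the two [8]. It is always within one bit of capacity [7].

**Z-channel:** Let $a$ and $b$ be the cross gains at the cognitive and primary receivers, and let $P_1,P_2$ be the powers. The bound of [1] is capacity when $a=0$ and

$$b\ge \sqrt{1+P_2(1+P_1)}+\sqrt{P_1P_2}, \tag{1}$$

by [1, Th.3]. A computation with $a=0.01$ led to the suggestion that it is also capacity for a larger, non-Z class [1, Sec. V].

**Cooperation and converse techniques:** Rate-limited links between encoders go back to Willems [10], who showed that sharing parts of the messages is optimal for the multiple access channel. Links that select correlated codewords are used in [11], [21].

Our converse rests on the relation between mutual information and minimum mean-square error (I-MMSE) [12]. The closest earlier results are the MMSE description of good codes for the scalar BC [13] and the estimation-based converses for degraded multi-antenna BCs [14], [15]. We also borrow a channel enhancement from the wiretap channel [16], and the device of vanishing side information from statistical inference, as in [17].

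### B. Contributions and Paper Organization

Throughout, the interference is strong, both powers are positive, and the primary receiver decodes both messages. We prove three results.

1) We find the least rate of a function of the cognitive message that the primary transmitter needs in order to reach a boundary point of the BC-DMS region. The formula holds for any number of antennas, below the maximum sum-rate. With single antennas and $a\notin(-\infty,0]$, the answer at every boundary point is the entire cognitive rate, however small $|a|$ is.

2) With single antennas and any complex $a$, the bounds of [1], [4], [5] are capacity only if the bound of [3] already is, or if $a=0$ and (1) holds. Hence [1, Th.3] is the only new capacity region that these bounds can give.

3) With single antennas and $a\notin(-\infty,0]$, we bound the rate needed by a link that sees both messages. Our bounds are within a factor $1-e^{-R_2}$ of each other at every boundary point with positive rates below the maximum sum-rate, where $R_2$ is the primary rate.

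Section II gives the model. Sections III, IV and V present the three results. Section VI revisits the example of [1], and Section VII concludes. The Appendix contains the converse arguments.

## II. CHANNEL MODEL

### A. Gaussian Channel (G-CIFC)

The outputs are $Y_j=H_jX+Z_j$, $j\in\{1,2\}$. Here $X$ stacks the cognitive input $X_1$ and the primary input $X_2$, $H_j=[H_{j1}\ H_{j2}]$, and $Z_j\sim\mathcal N(0,I)$ is proper complex. Logarithms are natural, and $*$ denotes conjugate transpose.

Input $i$ has average power at most $P_i>0$. The input covariance, meaning the second moment averaged over the block, therefore lies in

$$\mathcal K=\{K\succeq0:\ \operatorname{tr}K_{11}\le P_1,\ \operatorname{tr}K_{22}\le P_2\}.$$

We assume *strong interference*, $H_{21}^*H_{21}\succeq H_{11}^*H_{11}$. With single antennas the channel is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2, \tag{2}$$

with $a\in\mathbb C$ and $b\ge1$. We then write $h_1=[1\ a]$ and $h_2=[b\ 1]$, and let $e_1,e_2$ be the coordinate vectors.

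The messages $W_1,W_2$ are independent and uniform, with rates $R=(R_1,R_2)$, and are sent in $N$ channel uses. Transmitter 1 knows both, and transmitter 2 knows $W_2$. Receiver 1 decodes $W_1$ and receiver 2 decodes both. In strong interference, asking receiver 2 for $W_1$ does not change the capacity region $\mathbf C$ [1], [3], because after decoding $W_2$ it can simulate $Y_1$.

### B. Rate-Limited Cooperation

We keep these decoding requirements and give transmitter 2 an index $L$ of rate $R_0$, so that $X_2^N=X_2^N(L,W_2)$. There are two models:

- *message sharing*, where $L$ is a function of $W_1$;
- *conferencing*, where $L$ is a function of $(W_1,W_2)$.

Let $R_0^{\rm msg}(R)$ and $R_0^{\rm conf}(R)$ be the least $R_0$ for which some code sequence of the respective type has vanishing error probability and rates tending to $(R_0,R_1,R_2)$. Both are zero on $\mathbf C$. The bound of [1] takes $L=W_1$, so both are at most $R_1$ on the BC-DMS region.

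### C. Known Outer Bounds

Put $\Gamma_j=H_j^*H_j$ and $g_j(B)=\log\det(I+H_jBH_j^*)$. The BC-DMS capacity region $\mathcal R^{(\rm BC)}$ [9], [1] is the union, over $K\in\mathcal K$ and $0\preceq B\preceq K$, of

$$R_1\le g_1(K)-g_1(B), \tag{3a}$$
$$R_1+R_2\le g_1(K)-g_1(B)+g_2(B), \tag{3b}$$
$$R_1+R_2\le g_2(K). \tag{3c}$$

This form is achieved by superposition coding with part of $W_2$ in the cloud center; its converse is contained in Proposition 6. The maximum sum-rate is $\Sigma=\max_{\mathcal K}g_2=g_2(K^\circ)$. A *boundary point* of a region is a point of it that no other point exceeds in both coordinates.

With single antennas, let $Q(K)=\min_c\,[1\ c]K[1\ c]^*$. This function is concave and upper semicontinuous, and equals $K_{11}-|K_{12}|^2/K_{22}$ when $K_{22}>0$. The "strong interference" bound $\mathcal R^{(\rm SI)}$ of [3] is the union over $K\in\mathcal K$ of the pairs satisfying (3c) and

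$$R_1\le\log(1+Q(K)). \tag{4}$$

Let $\mathcal R^{(\rm J)}$ be the joint bound, in which (3) and (4) hold for the same $K$. This is the bound of [4, Prop. 3.3] and [5, Lemma 1], written for general $a$. (Their two forms agree: erase the auxiliary variable with a suitable probability.) We have

$$\mathbf C\subseteq\mathcal R^{(\rm J)}\subseteq\mathcal R^{(\rm BC)}\cap\mathcal R^{(\rm SI)},$$

and the last region is the bound of [1, Th.1].

We will use two further facts.

First, with either kind of cooperation, Fano's inequality gives $NR_1\le H(L)+I(X_1^N;Y_1^N|X_2^N)+o(N)$. With single antennas, every limit $K$ of the input covariances thus satisfies

$$R_1\le R_0+\log(1+Q(K)). \tag{5}$$

Second, two pairs $(K,B)$ can be *mixed*: for any weights, there is a third pair for which each right-hand side of (3) and (4) is at least the weighted average. This is proved in Appendix A.

## III. COST OF THE BC-BASED OUTER BOUND

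Call a triple $(K,D,B)$ *admissible* for $R$ if $0\preceq B\preceq D\preceq K\in\mathcal K$, the primary block $(D-B)_{22}$ is zero, and

$$R_1=g_1(K)-g_1(B),\qquad R_2\le g_2(B),\qquad R_1+R_2\le g_2(K). \tag{6}$$

**Theorem 1. Minimum shared rate.** *For a G-CIFC in strong interference with any number of antennas, let $R$ be a boundary point of $\mathcal R^{(\rm BC)}$ with $R_1+R_2<\Sigma$. Then*

$$R_0^{\rm msg}(R)=\min\ \max\{\,g_1(K)-g_1(D),\ R_1+R_2-g_2(D)\,\}, \tag{7}$$

*where the minimum is over the admissible triples.*

*Proof:* For achievability, fix an admissible triple and let $R_0$ be the maximum in (7). By (6), $0\le R_0\le R_1$. Split $W_1=(W_0,W_1')$, with $W_0$ of rate $R_0$, and share $L=W_0$. Send

$$X=U_0(W_0)+U_1(W_0,W_1')+V(W_0,W_2),$$

using independent Gaussian codebooks of covariances $K-D$, $D-B$ and $B$. Since $(D-B)_{22}=0$, transmitter 2 does not need $W_1'$.

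Receiver 1 treats $V$ as noise. Up to an arbitrarily small rate loss, it decodes if

$$R_1-R_0\le g_1(D)-g_1(B),\qquad R_1\le g_1(K)-g_1(B).$$

Likewise, receiver 2 decodes everything if

$$R_2\le g_2(B),\qquad R_1-R_0+R_2\le g_2(D),\qquad R_1+R_2\le g_2(K),$$

and $R_1-R_0\le g_2(D-B)$. The last condition is redundant, because strong interference gives $g_2(D-B)\ge g_1(D-B)\ge g_1(D)-g_1(B)$. The others follow from (6) and the choice of $R_0$.

For the converse, every pair $(K,B)$ that satisfies (3) at $R$ has equality in (3a). Otherwise, mixing it with a small weight of $(K^\circ,K^\circ)$ would make all three inequalities strict, and $R$ would not be a boundary point. In particular, admissible triples exist (take $D=B$). Proposition 6(ii) in Appendix B now extracts from any code sequence an admissible triple whose value in (7) is at most $R_0$. ∎

With single antennas the formula leads to an all-or-nothing law. For $0\le R_1\le\log(1+P_1)$, put

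$$t=\sqrt{(1+P_1)e^{-R_1}-1}.$$

**Corollary 2. All or nothing.** *For the channel (2), let $R$ be a boundary point of $\mathcal R^{(\rm BC)}$.*

*(a) If $a\notin(-\infty,0]$, then $R_0^{\rm msg}(R)=R_1$.*

*(b) If $a=0$ and $0<R_1<\log(1+P_1)$, then $R_0^{\rm msg}(R)=0$ when*

$$b^2\ge1+P_2+2bt\sqrt{P_2}, \tag{8}$$

*and $R_0^{\rm msg}(R)=R_1$ otherwise.*

We first record optimality conditions that are also used in Sections IV and V. Let $R_1>0$, $R_1+R_2<\Sigma$ and $\gamma=e^{R_1}-1$. For $A,B\succeq0$ with $A+B\in\mathcal K$, consider

$$h_1Ah_1^*\ge\gamma(1+h_1Bh_1^*), \tag{9a}$$
$$1+h_2Bh_2^*\ge e^{R_2}, \tag{9b}$$
$$1+h_2(A+B)h_2^*\ge e^{R_1+R_2}. \tag{9c}$$

Any pair $(K,B)$ satisfying (6) gives a solution with $A=K-B$.

Suppose that (9) has a solution but that no pair makes all three inequalities strict. This is the case at a boundary point of $\mathcal R^{(\rm BC)}$. Maximizing the smallest slack in (9) is then a strictly feasible semidefinite program of value zero.

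By duality there are multipliers $\mu_1,\mu_2,\mu_3\ge0$ of sum one for (9), and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)\succeq0$ for the powers. The $\mu$-weighted slack is nonpositive for every pair, a positive multiplier forces equality in its constraint, and every solution satisfies

$$\begin{aligned}\Psi_A&\triangleq\Lambda-\mu_1\Gamma_1-\mu_3\Gamma_2\succeq0,&\Psi_AA&=0,\\ \Psi_B&\triangleq\Lambda+\gamma\mu_1\Gamma_1-(\mu_2+\mu_3)\Gamma_2\succeq0,&\Psi_BB&=0.\end{aligned} \tag{10}$$

The pair $(A,B)=(0,K^\circ)$ is strict in (9b) and (9c), so $\mu_1>0$. Four consequences follow.

**(P1)** The $(2,1)$ entry of $\Psi_A$ is $-(\mu_1a^*+\mu_3b)$. It vanishes if $e_1$ is in the range of $A$, and it can vanish only if $a\in(-\infty,0]$.

**(P2)** If $a\ne0$, the diagonal of $\Psi_A$ shows that $\Lambda\succ0$. Both powers are then fully used. Moreover, $\Psi_B$ is a positive definite matrix minus one of rank at most one, so its kernel has dimension at most one.

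**(P3)** We have $\Psi_B=\Psi_A+e^{R_1}\mu_1\Gamma_1-\mu_2\Gamma_2$. Hence $\mu_2=0$ implies $\Psi_AB=0$ and $h_1B=0$.

**(P4)** Let $a=0$ and $R_1<\log(1+P_1)$. Then (9a) forces $B_{11}\le t^2$, so

$$R_2\le r_Z\triangleq\log\big(1+(bt+\sqrt{P_2})^2\big).$$

Equality is possible only for

$$A_Z=(P_1-t^2)e_1e_1^*,\qquad B_Z=v_Zv_Z^*,\qquad v_Z=(t,\sqrt{P_2})^T.$$

At $R_2=r_Z$, this pair satisfies (9c) exactly when (8) holds.

If $e_1$ is in the range of $A$ for some solution, then $\mu_3=0$ by (P1), so (9a) and (9b) cannot be strict together. Were $R_2<r_Z$, slightly lowering $t$ in $(A_Z,B_Z)$ would make both strict. In this case, therefore, $R_2=r_Z$ and (8) holds.

*Proof of Corollary 2:* We may assume $R_1>0$.

Suppose first that $R_1+R_2=\Sigma$. The maximizer $K^\circ$ is unique and has $K^\circ_{12}=\sqrt{P_1P_2}$. By (3c), the covariances of any code sequence achieving $R$ tend to $K^\circ$. Since $Q(K^\circ)=0$, (5) gives $R_0\ge R_1$.

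This case does not arise when $|a|<1$. Indeed, $B$ would be a multiple of $K^\circ$ with coefficient below one, and (3b) would force $g_1(K^\circ)\ge g_2(K^\circ)$, which is false.

Now let $R_1+R_2<\Sigma$. If (7) is smaller than $R_1$, an optimal triple has $D-B=\alpha e_1e_1^*$ with $\alpha>0$. Then $e_1$ is in the range of $A=K-B$. By (P1) this is impossible in case (a), and by (P4) it implies (8) in case (b).

Conversely, if (8) holds in case (b), the triple $K=D=A_Z+B_Z$, $B=B_Z$ is admissible and has value zero. ∎

**Remark:** Must negative $a$ be excluded? Yes. Take $a=-1$, $b=2$, $P_1=P_2=1$ and $R=(\log3,\log2)$. Here

$$2h_1Kh_1^*+h_2Kh_2^*=6K_{11}+3K_{22}\le9,$$

while $R$ requires $h_1Kh_1^*\ge2$ and $h_2Kh_2^*\ge5$. So $R$ cannot be exceeded in both coordinates.

An admissible triple must have $K_{11}=K_{22}=1$, $\operatorname{Re}K_{12}=0$, and $B=\sigma(1,1)^T(1,1)$ with $\sigma\ge1/9$. The condition $D=B+\alpha e_1e_1^*\preceq K$ gives $\alpha\le(1-2\sigma)/(1-\sigma)\le7/8$, and equality is attained with $K=I$. Hence $R_0^{\rm msg}=\log(8/5)$, strictly between $0$ and $R_1$.

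## IV. LIMITS OF THE CAPACITY RESULT

For $0\le R_1\le\log(1+P_1)$, let $f(R_1)$ and $f_{\rm SI}(R_1)$ be the largest $R_2$ in $\mathcal R^{(\rm J)}$ and in $\mathcal R^{(\rm SI)}$. Both regions are compact and convex, so both functions are continuous. The joint bound improves on [3] over the open set

$$\mathcal I=\{R_1\in(0,\log(1+P_1)):\ f(R_1)<f_{\rm SI}(R_1)\}.$$

**Theorem 3. When the BC-DMS-based bounds are capacity.** *Consider the channel (2) with $a\in\mathbb C$, $b\ge1$ and $P_1,P_2>0$.*

*(a) If $a\neq0$, then $(R_1,f(R_1))\in\mathbf C$ for at most two values $R_1\in\mathcal I$.*

*(b) $\mathbf C=\mathcal R^{(\rm J)}$ if and only if either $\mathbf C=\mathcal R^{(\rm SI)}$, or $a=0$ and (1) holds. The same is true with $\mathcal R^{(\rm BC)}\cap\mathcal R^{(\rm SI)}$ in place of $\mathcal R^{(\rm J)}$.*

*Proof:* Let $R_1\in\mathcal I$, and suppose that $R=(R_1,f(R_1))\in\mathbf C$. By continuity of $f_{\rm SI}$, some $K'$ satisfies (3c) and (4) strictly at $R$. In particular, $R_1+R_2<\Sigma$.

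Proposition 6 and (5), applied with $R_0=0$, give a pair satisfying (3) and (4). It has equality in (3a), since otherwise mixing it with a little of $(K',K')$ would make all four inequalities strict.

Proposition 6(ii) then gives an admissible triple of value zero. Thus $A=D-B=\alpha e_1e_1^*$ and $B$ solve (9), with

$$\alpha=\gamma(1+\beta),\qquad\beta\triangleq h_1Bh_1^*,\qquad Q(D)\ge\alpha.$$

By the definition of $f$, no pair can be strict in (9a), (9b), (9c) and $Q(A+B)\ge\gamma$ at once. There are two cases.

*Case $\beta=0$.* Here $B=\sigma ww^*$ with $w=(-a,1)^T$, and $\alpha=\gamma<P_1$.

If $D_{11}<P_1$, add $\epsilon e_1e_1^*$ to $A$ and $\epsilon^2e_1e_1^*$ to $B$. For small $\epsilon$, all four inequalities become strict. Hence $\gamma+|a|^2\sigma=P_1$, and so $D_{12}=-a\sigma\ne0$.

If $\sigma<P_2$, the same perturbation with $e_2$ makes all four strict. This case therefore requires $a\ne0$ and $\gamma=P_1-|a|^2P_2$, which is a single value of $R_1$.

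*Case $\beta>0$.* Now $Q(D)>\gamma$. If some pair were strict in all of (9), a small step toward it would make all four inequalities strict. So (10) applies, and (P1) gives $a\le0$ and $\mu_3=-\mu_1a/b$.

Suppose $a<0$. Then $\mu_3>0$, and $\mu_2>0$ by (P3). All of (9) holds with equality, which gives $1+h_2Bh_2^*=b^2(1+\beta)$. By (P2), $B_{22}=P_2$, so this reads

$$2b(1-ab)\operatorname{Re}B_{12}=b^2-1-(1-a^2b^2)P_2.$$

The matrix $\Psi_B$ is real and has a one-dimensional kernel, so $B$ is real of rank one. The equation thus determines $B$, then $\alpha=P_1-B_{11}$, and then $\gamma$. This proves (a).

For (b), suppose $\mathbf C=\mathcal R^{(\rm J)}\ne\mathcal R^{(\rm SI)}$. Then $\mathcal I$ is open and nonempty, so (a) forces $a=0$. Only the case $\beta>0$ occurs. By (P4), every $R_1\in\mathcal I$ satisfies (8) and $f(R_1)=r_Z$. By continuity, so does $r=\inf\mathcal I$.

If $r>0$, the covariance $A_Z+B_Z$ at $r$ is nonsingular, satisfies (3c), and has $Q=P_1-t^2>\gamma$. Raising its off-diagonal entry slightly shows that $f_{\rm SI}(r)>f(r)$. This is impossible, since an open set does not contain its infimum.

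Hence $r=0$, where $t=\sqrt{P_1}$ and (8) is equivalent to (1). The reverse implication, and the statement for the intersection, follow from [1, Th.3] and the inclusions in Section II-C. ∎

**Remark:** Can the threshold (1) be lowered? The arXiv version of [5, Th.3] argues that superposition coding meets the BC-DMS bound whenever $a=0$ and $b\ge\sqrt{1+P_2}$. Corollary 2(b) shows that below (1) no code meets it at small positive $R_1$.

## V. CONFERENCING

Corollary 2 shows a jump: under (1), the shared rate is zero at $a=0$ and equals $R_1$ at every positive $a$. We now show that the jump disappears when the link may also depend on $W_2$.

**Theorem 4. Conferencing rate.** *For the channel (2) with $a\notin(-\infty,0]$, let $R$ be a boundary point of $\mathcal R^{(\rm BC)}$ with $R_1,R_2>0$ and $R_1+R_2<\Sigma$. Then (9) has a unique solution, of the form $A=uu^*$, $B=vv^*$. With $\eta=|u_2|^2/|v_2|^2\in(0,\infty]$,*

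$$\min\{R_1,\log(1+\eta(1-e^{-R_2}))\}\le R_0^{\rm conf}(R)\le\min\{R_1,\log(1+\eta)\}. \tag{11}$$

*If (1) holds, $R_1\in(0,\log(1+P_1))$ is fixed, and $a\to0$ outside $(-\infty,0]$, then*

$$\eta=(1+o(1))\,|a|^2b^2e^{-2R_1}\,\frac{P_1-t^2}{t^2}. \tag{12}$$

By concavity of the logarithm, the lower bound in (11) is at least $1-e^{-R_2}$ times the upper bound.

*Proof:* By (P1) and (P2), the ranges of $A$ and $B$ lie in two fixed lines, and $u_2\neq0$. Neither matrix is zero, because the rates are positive.

If $\mu_2=0$, then (P3) makes $v$ parallel to $u$ with $h_1v=0$, contrary to (9a). So (9b) is an equality and fixes $B$, after which equality in (9a) fixes $A$.

For the upper bound, the rate $R_1$ is trivially sufficient, so let $v_2\ne0$. Take $X=uU+vV$, with $U,V$ independent standard Gaussians. Then $X_1$ is a linear function of $(U,X_2)$.

Draw independent codebooks $U^N(w_1)$ and $X_2^N(w_2,l)$, where $l$ has rate $R_0$ just above $I(U;X_2)=\log(1+\eta)$. Transmitter 1 finds an $l$ that makes the two codewords jointly typical, sends it over the link, and forms $X_1^N$.

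Receiver 1 decodes if $R_1<I(U;Y_1)$. Receiver 2 decodes $(w_1,w_2,l)$ jointly. By the standard covering and packing analysis, with the selected index handled as in [20], it recovers both messages if

$$\begin{aligned}R_2+R_0&<I(U;X_2)+I(X_2;Y_2|U),\\ R_1+R_2+R_0&<I(U;X_2)+I(X;Y_2),\\ R_1&<I(U;X_2,Y_2).\end{aligned}$$

The last condition is redundant for $b\ge1$. As $R_0\downarrow I(U;X_2)$, the remaining conditions become (9). The lower bound is proved in Appendix C.

For (12), use $(A_Z,B_Z)$ with a slightly smaller $t$ to see that $\liminf R_2\ge r_Z$ as $a\to0$. Every limit of $(A,B)$ solves (9) at $a=0$, so $(A,B)\to(A_Z,B_Z)$ by the first part of (P4).

Under (1), the inequality (8) is strict because $t<\sqrt{P_1}$. Hence $\mu_3=0$ for small $a$, and (10) gives

$$\lambda_1u_1=\mu_1h_1u,\qquad\lambda_2u_2=\mu_1a^*h_1u,\qquad\lambda_1v_1+\gamma\mu_1(1-a^*b)h_1v=b\lambda_2v_2. \tag{13}$$

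It follows that $\mu_1/\lambda_1\to1$ and $\lambda_2/\lambda_1\to e^{R_1}t/(b\sqrt{P_2})$. Substituting in $u_2=a^*u_1\lambda_1/\lambda_2$ yields (12). ∎

## VI. NUMERICAL RESULT

Consider the example of [1, Sec. V], with $a=0.01$, $b=10$ and $P_1=P_2=5$. At $R_1=\log6$, the region $\mathcal R^{(\rm SI)}$ allows $e^{R_2}=506/6$.

At the same $R_1$, (9a) gives $h_1Bh_1^*<0.13^2$. Since $h_2=10h_1+0.9e_2^T$, the region $\mathcal R^{(\rm BC)}$ allows only

$$e^{R_2}\le1+(1.3+0.9\sqrt5)^2<13.$$

So $\mathbf C\ne\mathcal R^{(\rm SI)}$, and by Theorem 3 the bound of [1] is not the capacity region of this channel.

The following rounded values are for illustration only. At $R_1=\log3$, or 1.585 bits, solving (13) with equality in (9a) and in the power constraints gives

$$u\approx(2.0069,\ 0.1599)^T,\qquad v\approx(0.9861,\ 2.2303)^T,$$

and $R_2\approx7.202$ bits. This point is strictly inside $\mathcal R^{(\rm SI)}$.

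Superposition coding without cooperation comes within about 0.0013 bit of it, a gap too small to see in a plot. Reaching it exactly takes all 1.585 bits by message sharing, but only between 0.0073 and 0.0074 bit by conferencing.

## VII. CONCLUSION

We determined how much of the cognitive message the primary transmitter needs in order to meet the BC-DMS bound below the maximum sum-rate. With single antennas and $a\notin(-\infty,0]$, it needs all of it. The Z-channel theorem of [1] is the only new single-antenna capacity region that this bound yields. We have not determined the exact conferencing rate in general, nor the multi-antenna shared rate at maximum sum-rate.

## APPENDIX

We omit the superscript $N$. We write $\operatorname{Cov}(X|T)$ for the error covariance of $\mathbb E[X|T]$, averaged over the $N$ symbols. All auxiliary noises are standard Gaussian and independent of everything else.

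### A. Comparison with a Gaussian Input

**Lemma 5.** *Let $(W,X)$ be arbitrary and independent of the noises, let $X$ have covariance $K$, and put $G_j=\frac1NI(X;Y_j|W)$. There is a matrix $0\preceq B\preceq K$ such that*

$$G_2-G_1\le g_2(B)-g_1(B),\qquad\delta\triangleq G_1-g_1(B)\ge0, \tag{14}$$

*and, for every $\epsilon\in(0,1]$,*

$$g_1\big(\operatorname{Cov}(X|W,\sqrt\epsilon H_1X+Z')\big)\le g_1(B)+(1+\operatorname{tr}\Gamma_1K)\,\delta/\epsilon. \tag{15}$$

*Proof:* For $\Gamma\succeq0$, let $Y_\Gamma=\Gamma^{1/2}X+Z$, and put

$$F(\Gamma)=\tfrac1NI(X;Y_\Gamma|W),\qquad M(\Gamma)=\operatorname{Cov}(X|W,Y_\Gamma).$$

Observing $Y_{\Gamma+\Gamma'}$ is equivalent to observing $Y_\Gamma$ and $Y_{\Gamma'}$ with independent noises. Also, $G_j=F(\Gamma_j)$.

Let $\Phi_\Gamma(B)=B(I+\Gamma B)^{-1}$ be the error covariance of linear estimation. It satisfies $\Phi_{\Gamma'}\circ\Phi_\Gamma=\Phi_{\Gamma+\Gamma'}$. It is an order isomorphism from $[0,K]$ onto $[0,\Phi_\Gamma(K)]$, with inverse $M\mapsto M(I-\Gamma M)^{-1}$. For invertible matrices these facts are clear from $\Phi_\Gamma(B)=(B^{-1}+\Gamma)^{-1}$, and they extend by limits.

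Updating an estimate linearly, and using the Gaussian maximum-entropy bound, gives

$$M(\Gamma+\Gamma')\preceq\Phi_{\Gamma'}(M(\Gamma)), \tag{16}$$
$$0\le F(\Gamma+\Gamma')-F(\Gamma)\le\log\det(I+\Gamma'M(\Gamma)). \tag{17}$$

By (16) and $M(0)\preceq K$, we can write $M(s\Gamma_1)=\Phi_{s\Gamma_1}(B_s)$, where $0\preceq B_s\preceq K$ and $B_s$ is nonincreasing in $s$.

*Choice of $B$.* Fix $\tilde B\succ B_1$. Choose an invertible $E$ and a diagonal $\Delta$ with

$$E^*(\tilde B^{-1}+\Gamma_1)E=I,\qquad E^*(\tilde B^{-1}+\Gamma_2)E=\Delta.$$

Define $\Gamma$ by $E^*(\tilde B^{-1}+\Gamma)E=\max(\Delta,I)$, with the maximum taken entrywise. Then $\Gamma\succeq\Gamma_1$ and $\Gamma\succeq\Gamma_2$. Since $M(\Gamma_1)\preceq(\tilde B^{-1}+\Gamma_1)^{-1}$, (17) gives

$$G_2-G_1\le F(\Gamma)-F(\Gamma_1)\le\log\det\max(\Delta,I).$$

Let $E_+$ consist of the columns of $E$ with $\Delta_{ii}>1$. Set

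$$B=E_+(E_+^*\tilde B^{-1}E_+)^{-1}E_+^*\preceq\tilde B,$$

or $B=0$ if there are no such columns. Then

$$\det(I+\Gamma_jB)=\frac{\det E_+^*(\tilde B^{-1}+\Gamma_j)E_+}{\det E_+^*\tilde B^{-1}E_+},$$

so $g_2(B)-g_1(B)=\log\det\max(\Delta,I)$. Let $\tilde B\downarrow B_1$ and take a limit point. This gives $B\preceq B_1$ satisfying the first part of (14).

*Remaining claims.* The I-MMSE relation [12] states that the derivative in $s$ of $I(\xi;\sqrt s\,\xi+Z|W)$ is the mean-square error of estimating $\xi$ from $W$ and that output. Hence

$$G_1=\int_0^1\operatorname{tr}\Gamma_1\Phi_{s\Gamma_1}(B_s)\,ds.$$

For a fixed matrix $B'$, we have $\operatorname{tr}\Gamma_1\Phi_{s\Gamma_1}(B')=\frac d{ds}g_1(sB')$. Use $B_s\succeq B_\epsilon$ on $[0,\epsilon]$ and $B_s\succeq B$ on $[\epsilon,1]$. Together with concavity of $\log\det$, this gives

$$\delta\ge g_1(\epsilon B_\epsilon)-g_1(\epsilon B)\ge\frac{\epsilon\operatorname{tr}\Gamma_1(B_\epsilon-B)}{1+\operatorname{tr}\Gamma_1K}\ge0.$$

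Finally, $g_1(M(\epsilon\Gamma_1))\le g_1(B_\epsilon)\le g_1(B)+\operatorname{tr}\Gamma_1(B_\epsilon-B)$, which proves (15). ∎

To mix two pairs $(K,B)$, apply Lemma 5 with $N=1$. Select a pair at random with the given weights, and let $X=U+V$ with independent Gaussian $U,V$ of covariances $K-B$ and $B$. Let $W$ consist of the selection and $U$. Then $G_j$ is the average of $g_j(B)$. The mixing property follows from (14) and the concavity of $g_1$, $g_2$ and $\log(1+Q)$.

### B. Converse for Message Sharing

**Proposition 6.** *Consider a code sequence of either type with vanishing error and rates tending to $(R_0,R_1,R_2)$. Along a subsequence, its covariances tend to some $K\in\mathcal K$, and (3) holds for a pair $(K,\hat B)$. If (3a) is an equality for this pair, the following also hold.*

*(i) There is a positive sequence $\epsilon_N\to0$ with this property. For any nonnegative $\tau_N\to0$, put*

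$$S=\sqrt{\epsilon_N}H_1X+Z',\qquad S'=\sqrt{\tau_N}X_2+Z'',\qquad T=(W_1,S,S').$$

*Along any further subsequence with $\operatorname{Cov}(X|T)\to B$, the pair $(K,B)$ satisfies (6), and*

$$\tfrac1NI(X;Y_1|T)\to g_1(B),\qquad\liminf\tfrac1NI(X;Y_2|T)\ge R_2.$$

*(ii) Under message sharing, some admissible triple has value at most $R_0$ in (7).*

*Proof:* Apply Lemma 5 with $W=W_1$ at each blocklength. Pass to a subsequence on which the covariances tend to $K$ and the matrices of the lemma tend to $\hat B$. Fano's inequality gives

$$R_1\le g_1(K)-G_1+o(1),\qquad R_2\le G_2+o(1),\qquad R_1+R_2\le g_2(K). \tag{18}$$

With (14), this yields (3).

(i) Equality in (3a), together with (18), forces $\delta_N\to0$. Take $\epsilon_N=\sqrt{\delta_N}+1/N$, which is at most one for large $N$. By (15), and because conditioning reduces error covariance,

$$g_1(B)\le g_1(\hat B)=\lim G_1.$$

On the other hand, $I(X;T|W_1)=O(N(\epsilon_N+\tau_N))=o(N)$. Therefore

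$$G_j=\tfrac1NI(X;Y_j|T)+o(1)\le g_j(B)+o(1).$$

Hence $g_1(B)=g_1(\hat B)$, and the claims follow from (18).

(ii) Given $L$, the input $X_2$ is a function of $W_2$ and is thus independent of $W_1$. Hence

$$I(X_2;W_1,S|L)=I(X_2;S|W_1)=O(N\epsilon_N).$$

Write $S'_\tau=\sqrt\tau X_2+Z''$. By the chain rule and data processing,

$$I(X_2;S'_\tau|L)-I(X_2;S'_\tau|W_1,S)=I(W_1,S;S'_\tau|L)\le I(X_2;W_1,S|L).$$

Apply the I-MMSE relation to both terms on the left, up to $\tau=\sqrt{\epsilon_N}$:

$$\int_0^{\sqrt{\epsilon_N}}\operatorname{tr}\big[\operatorname{Cov}(X_2|L,S'_\tau)-\operatorname{Cov}(X_2|W_1,S,S'_\tau)\big]\,d\tau=O(\epsilon_N).$$

The integrand is nonnegative, so it is $O(\sqrt{\epsilon_N})$ at some $\tau_N\le\sqrt{\epsilon_N}$. Use this $\tau_N$ in (i), and put $T'=(L,S')$, which is a function of $T$.

Along a subsequence, $\operatorname{Cov}(X|T')\to D$ and $\operatorname{Cov}(X|T)\to B$. Then $B\preceq D\preceq K$, and $(D-B)_{22}=0$ by the choice of $\tau_N$. By (i), the triple is admissible.

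Since $I(W_1,W_2;T')\le NR_0+o(N)$, Fano's inequality gives

$$\begin{aligned}N(R_1-R_0)&\le I(T;Y_1|T')+o(N)\\&=I(X;Y_1|T')-I(X;Y_1|T)+o(N)\\&\le N\big(g_1(D)-g_1(B)\big)+o(N),\end{aligned}$$

and

$$N(R_1+R_2-R_0)\le I(X;Y_2|T')+o(N)\le Ng_2(D)+o(N).$$

By (6), these are the two lower bounds on $R_0$ in (7). ∎

### C. Lower Bound in Theorem 4

We use two known results, combined as in [19].

- *Talagrand's inequality* [18]. A law on $\mathbb C^N$ whose relative entropy with respect to $\mathcal N(0,\sigma^2I)$ is $d$ can be coupled with that Gaussian at mean-square distance at most $\sigma^2d$.
- *Continuity of entropy* [19, Props. 1 and 2]. Let each of $\xi,\xi'$ be the sum of a vector of mean-square norm $O(N)$ and an independent $\mathcal N(0,I)$ vector. If they can be coupled with $\mathbb E\|\xi-\xi'\|^2=o(N)$, then $h(\xi)-h(\xi')=o(N)$.

Write $\xi\approx\xi'$ when such a coupling exists.

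As in Theorem 1, (3a) is an equality. Apply Proposition 6(i) with $\tau_N=0$. Uniqueness of the solution of (9) gives $B=vv^*$ and $K-B=uu^*$.

Put $\bar X=\mathbb E[X|T]$ and $U=u^*\bar X/\|u\|^2$. The covariance of $\bar X$ tends to $uu^*$. So $\mathbb E\|\bar X-uU\|^2=o(N)$, and the power $p_N$ of $U$ tends to one.

Let $\sigma_j^2=1+|h_jv|^2$. Since (9b) is an equality, $\frac1NI(X;Y_j|T)\to\log\sigma_j^2$ for both $j$. The residual $Y_j-h_j\bar X$ has power tending to $\sigma_j^2$. Given $T$, its average relative entropy with respect to $\mathcal N(0,\sigma_j^2I)$ is therefore $o(N)$.

Talagrand's inequality, applied for each value of $T$, couples this residual with $\sigma_j\tilde Z$ at mean-square distance $o(N)$. Here $\tilde Z$ is standard Gaussian and independent of $T$.

Define $J_N(s)=\frac1NI(U;\sqrt s\,U+\tilde Z)$. We have $Y_1\approx h_1uU+\sigma_1\tilde Z$ and $|h_1u|^2/\sigma_1^2=\gamma$. Continuity of entropy and Fano's inequality give

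$$J_N(\gamma)=\tfrac1NI(T;Y_1)+o(1)\ge\log(1+\gamma)-o(1).$$

By I-MMSE and linear estimation, $\log(1+sp_N)-J_N(s)$ is nonnegative and nondecreasing in $s$. Since $J_N$ is also nondecreasing,

$$\liminf J_N(s)\ge\min\{R_1,\log(1+s)\}\qquad\text{for every }s\ge0. \tag{19}$$

Now let $Y_3=cX_2+Z_2$ for a constant $c$. Because $W_1$ and $W_2$ are independent,

$$I(T;Y_3)\le I(T;X_2)\le I(W_1;L,W_2)+o(N)\le NR_0+o(N).$$

If $v_2\ne0$, choose $c=h_2v/v_2$. The row $ce_2^T-h_2$ annihilates $v$, so $Y_3-c\bar X_2$ and $Y_2-h_2\bar X$ differ by $o(N)$ in mean square. Hence

$$Y_3\approx cu_2U+\sigma_2\tilde Z,\qquad h(Y_3|T)\le N\log(\pi e\sigma_2^2)+o(N).$$

It follows that $R_0\ge\liminf J_N(|cu_2|^2/\sigma_2^2)$. Since $|cu_2|^2/\sigma_2^2=\eta(1-e^{-R_2})$, (19) gives the lower bound in (11).

If $v_2=0$, then for every $c$ we have $Y_3\approx cu_2U+Z_2$ and $h(Y_3|T)\le N\log(\pi e)+o(N)$. Taking $|cu_2|^2=\gamma$ gives $R_0\ge R_1$. ∎
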